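\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Robust Connectivity Analysis in Nonconvex Domains]{Robust Connectivity Analysis in Nonconvex Domains: Exponentially Small Inputs Can Break a Link Around a Spherical Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a convex domain, potential based feedback with boundary repulsion preserves all links of a network of $N$ agents under additional inputs of inverse polynomial magnitude. We show that one spherical obstacle in $\R^3$, with radius larger than the communication range, destroys this guarantee. For every fixed locally Lipschitz controller of this type, there are networks which start at rest, with an arbitrarily small fraction of the energy needed to break a link, and lose a link under inputs of magnitude $e^{-c\sqrt N}$. In contrast, in every smooth, bounded, simply connected planar domain, inputs of order $1/N$ are tolerated on all graphs. This requires the range to be less than twice the reach of the domain and the repulsion layer to be thin and strong enough.
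\end{abstract}

\maketitle

\section{Introduction}

A team of mobile agents with a limited communication range has to keep its links intact while it carries out other tasks. A standard solution assigns an attractive potential to each link and lets every agent descend the total energy \cite{JE07,DJ10}. The other tasks, as well as any disturbances, then enter the dynamics as additional inputs. The usefulness of the design depends on how large these inputs may be.

Boskos and Dimarogonas \cite{BD15} gave an explicit admissible bound, which for their controllers is inverse polynomial in the number $N$ of agents. They proved that the bound survives when a repulsive field confines the team to a ball, and later to any smooth convex domain \cite{BD17}. Related input-to-state estimates appear in \cite{GSU17,RLSM21}. Convexity makes the repulsion cooperate with the attraction, but it excludes every workspace with an obstacle or a bent corridor.

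The closest results that we know for nonconvex domains concern systems without inputs. Rendezvous in planar environments is achieved in \cite{GCB09} by a visibility based algorithm. Carrillo, Slep\v cev and Wu \cite{CSW16} ask in which domains attractive gradient dynamics aggregate. They prove aggregation for a suitable all-to-all potential when the diameter of the domain is less than twice its reach. On the sphere $S^2$, the gradient consensus law converges from almost every initial state on every connected graph \cite{MTG18}. This suggests that a spherical obstacle should be harmless.

Our main result, Theorem \ref{thm:space}, shows that the opposite holds for worst case robustness. Consider a spherical shell in $\R^n$, $n\ge3$, and a range smaller than its inner radius. For every fixed locally Lipschitz controller of the above type, there are networks which meet the bound of \cite{BD15} on the initial distances with any prescribed safety factor, and yet lose a link under inputs of magnitude $e^{-c\sqrt N}$. The agents start inside the repulsion layer, at a depth which tends to zero. When invariance is enforced by projection, the result also covers potentials of bounded growth exponent which are tuned to the size of the network.

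We complement this with positive results. In a smooth, bounded, simply connected planar domain, inputs of order $1/N$ are tolerated on every graph, if the range is less than twice the reach and the repulsion layer is thin and strong enough. For the projected law and the same restriction on the range, we also give a bound which depends on the domain only through its reach. It applies to planar networks which encircle no obstacle and to trees in any dimension.

The main proof builds a gear train and a winch out of attracting agents. It starts from the well known twisted equilibria of a cycle \cite{Ma19}. Networks with continua of equilibria were constructed on the circle in \cite{Sc22}, and computing with linkages is an idea of Kempe, carried over to the sphere in \cite{Ko16}. Here the linkage must in addition transmit a load with an exponentially small residual force. The planar proof excludes equilibria by exhibiting a contracting motion, a duality familiar from \cite{CDR03}.

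Section 2 states the problem. Section 3 contains the positive results and Section 4 the main theorem. Section 5 lists open questions, and four auxiliary facts are proved in the Appendix.

\section{Preliminaries and Notation}

\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The network is a fixed, simple, connected graph with $N\ge2$ agents and edge set $\E$. The neighbors of agent $i$ form the set $\mathcal N_i$. Edges are also called links, and the link $e=\{i,j\}$ has length $\ell_e:=|x_i-x_j|$.

A domain $D\subset\R^n$ is the closure of a bounded, connected, open set with smooth boundary. For $x$ near $\partial D$, we denote by $\nu(x)$ the outward unit normal at the nearest boundary point. We say that $D$ has reach at least $\rho$ if for each $x\in\partial D$ the open ball with center $x+\rho\nu(x)$ and radius $\rho$ is disjoint from $D$. Equivalently,
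\begin{equation}\label{reach}
\langle\nu(x),y-x\rangle\le\frac{|y-x|^2}{2\rho},\qquad x\in\partial D,\ y\in D.
\end{equation}

\subsection{Problem Statement}
We study the single integrator system
\begin{equation}\label{system}
\dot x_i=F_i+g_i+v_i,\qquad F_i:=-\sum_{j\in\mathcal N_i}r(|x_i-x_j|)(x_i-x_j),
\end{equation}
where the free inputs $v_i$ are measurable and $r$ has the following property.

\head{(P)} $r:[0,\infty)\to(0,\infty)$ is nondecreasing and locally Lipschitz.

\medskip\noindent
The boundary term $g_i$ is either a repulsive field, as in \cite{BD15,BD17}, or a projection, as in \cite{CSW16}.

\head{(S) Soft boundary.} Let $\varepsilon>0$ be such that $\nu$ is smooth on the layer $\{x\in D:\operatorname{dist}(x,\partial D)\le\varepsilon\}$. Let $G:[0,\varepsilon]\to[0,\infty)$ be Lipschitz and strictly increasing, with $G(0)=0$. In the layer we set $g_i:=-G(\varepsilon-\operatorname{dist}(x_i,\partial D))\nu(x_i)$, and elsewhere $g_i:=0$.

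\head{(H) Hard boundary.} We set $g_i:=-\max\{\langle F_i+v_i,\nu(x_i)\rangle,0\}\nu(x_i)$ if $x_i\in\partial D$, and $g_i:=0$ otherwise. Solutions are absolutely continuous curves in $D^N$ which satisfy \eqref{system} almost everywhere.

\medskip
As in \cite{BD15}, we say that connectivity is maintained if no link ever becomes longer than the range $R$.

\subsection{Potential Functions}
Define
\[
P(\ell):=\int_0^\ell r(s)s\,ds,\qquad V(x):=\sum_{e\in\E}P(\ell_e)+\sum_{i=1}^NB(x_i).
\]
Here $B(x):=\int_0^{\varepsilon-\operatorname{dist}(x,\partial D)}G(s)\,ds$ in the layer of (S), and $B:=0$ outside the layer and for (H). We impose the following initial connectivity hypothesis.

\head{(ICH)} The agents start in $D$, all initial link lengths are at most $\tilde R$, and
\[
|\E|P(\tilde R)+\sum_{i=1}^N B(x_i(0))<P(R).
\]

For agents which start outside the layer, this is the condition of \cite{BD15} with a strict inequality. It implies $V(x(0))<P(R)$, and no link exceeds $R$ while $V\le P(R)$.

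Put $f_i:=F_i+g_i$. For (S) we have $f=-\nabla V$, and for (H) we have $F=-\nabla V$ and $\langle g_i,\dot x_i\rangle=0$. In both cases $\dot V=-\langle f,f+v\rangle\le\frac12(|v|^2-|f|^2)$. Thus, if $|v_i|\le\delta$ for all $i$, then almost everywhere
\begin{equation}\label{Vdot}
\dot V\le\frac1{2N}\Big[(N\delta)^2-\Big(\sum_{i=1}^N|f_i|\Big)^2\Big].
\end{equation}

\section{Connectivity and Invariance Analysis in the Plane}

Let $D\subset\R^2$ have reach at least $\rho$. In the proofs we scale so that $\rho=1$. Let $X$ be the universal cover of $D$, with its length metric $d_X$. For $x,y\in X$, the expression $y-x$ means the difference of their projections. We use three known properties.
\begin{itemize}
\item[(G1)] $X$ is a CAT(0) space \cite{ABB93,Bi05}. Hence geodesics are unique and vary continuously with their endpoints, and the distance from a point is convex along geodesics and obeys the first variation formula \cite{BH99}.
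\item[(G2)] Unit speed geodesics have Lipschitz tangents. At almost every time, the acceleration is either zero, or the geodesic is on the boundary and the acceleration is an outward normal of norm at most $1$ \cite{ABB87}.
\item[(G3)] Points of $D$ at Euclidean distance $\ell<2$ are joined in $D$ by a path of length at most $2\arcsin(\ell/2)$ \cite{BLW19}.
\end{itemize}
Fix $o\in X$ and put $h(x):=d_X(o,x)$. Let $\omega(x)$ be the terminal unit tangent of the geodesic from $o$ to $x$, with $\omega(o):=0$. By (G1) and (G2), $\omega$ is continuous away from $o$. On the boundary we have $\langle\omega,\nu\rangle\ge0$, since the geodesic lies in $X$.

\head{Fact I.} If $L:=d_X(x,y)\le\pi$, then $\ell:=|x-y|\ge2\sin(L/2)$. If also $\ell<2$, then $L<\pi$ and $L/\sin L\le(1-\ell^2/4)^{-1}$, where the quotient is read as $1$ for $L=0$.

\head{Fact II.} If $L:=d_X(x,y)<\pi$, then $\langle\omega(x),y-x\rangle\le\max\{h(y)-h(x),-\sin L\}$.

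\medskip
Suppose that $\Delta:=h(y)-h(x)\ge0$, and note that $\Delta\le L$. Applying Fact II at both endpoints, we get for all $A_x,A_y\ge0$ that
\begin{equation}\label{pair}
\langle A_y\omega(y)-A_x\omega(x),y-x\rangle\ge A_y\min\{\Delta,\sin L\}-A_x\Delta .
\end{equation}

\begin{prop}\label{prop:plane}
Let $D\subset\R^2$ be simply connected with reach at least $\rho$, and let $R<2\rho$. There exist $c,\varepsilon_0>0$, depending only on $D$ and $R$, with the following property. Assume (P) and (ICH), and use either (H), or (S) with $\varepsilon\le\varepsilon_0$ and $\int_0^\varepsilon G>P(R)$. If
\[
|v_i(t)|\le cP(R)/N\qquad\text{for all }i\text{ and }t,
\]
then the agents remain in $D$ and connectivity is maintained. If $v=0$, all link lengths tend to zero.
\end{prop}

\begin{proof}
\textbf{Step 1: An inward contracting field.} Here $X=D$. By (G3), points with $|x-y|\le R$ satisfy $L\le L_R:=2\arcsin(R/2)<\pi$. Choose $\lambda>0$ such that $e^{\lambda\sin L}\ge L/\sin L$ on $(0,L_R]$, and define the continuous field $\xi_o:=-he^{\lambda h}\omega$.

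With $A=he^{\lambda h}$, the right hand side of \eqref{pair} is nonnegative. This is clear if $\Delta\le\sin L$. Otherwise it follows from $A_y\ge e^{\lambda\Delta}A_x\ge A_xL/\sin L$. Therefore $\langle\xi_o(x)-\xi_o(y),x-y\rangle\le0$ whenever $|x-y|\le R$.

We also have $\langle\xi_o,\nu\rangle\le0$ on $\partial D$. This inequality is strict near any given boundary point, if $o$ is chosen close to that point on its inward normal. By compactness, a finite sum $\bar\xi$ of such fields points strictly inward on all of $\partial D$. Put $\xi(x):=C\bar\xi(x)-x$ with $C$ large. Then, for some $\varepsilon_0>0$,
\begin{align*}
\langle\xi(x)-\xi(y),x-y\rangle&\le-|x-y|^2&&\text{if }|x-y|\le R,\\
\langle\xi(x),\nu(x)\rangle&\le-\varepsilon_0&&\text{if }\operatorname{dist}(x,\partial D)\le\varepsilon_0 .
\end{align*}

\head{Step 2: Connectivity and invariance.} We have $P(\ell)\le r(\ell)\ell^2$ and $B(x_i)\le\varepsilon_0|g_i|$. Hence, while no link exceeds $R$,
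\[
\sum_i\langle f_i,\xi(x_i)\rangle\ge\sum_e r(\ell_e)\ell_e^2+\varepsilon_0\sum_i|g_i|\ge V .
\]
Thus $\sum_i|f_i|\ge cV$ with $c:=1/\max_D|\xi|$, and \eqref{Vdot} gives $\dot V\le c^2(P(R)^2-V^2)/(2N)$. By comparison, $V$ stays below $P(R)$. No link can therefore reach length $R$, and under (S) no agent can reach $\partial D$, where $B>P(R)$. For $v=0$ we get $\dot V\le-c^2V^2/(2N)$, so $V\to0$.
\end{proof}

\begin{rem}\label{rem:sharp}
The order $1/N$ is optimal if the interior of $D$ contains a closed disc of radius $3R$ which misses the layer. Join the centers of two stars with $N/2$ agents each, start all agents at the center of the disc, and apply opposite constant inputs of norm $\delta$ to the two stars. While connectivity holds, the overall centroid is fixed and the agents stay in the disc. The centroids of the two stars then separate at rate at least $2\delta-4r(R)R/N$. So a link breaks if $\delta>2r(R)R/N$.
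\end{rem}

We next allow obstacles. A planar network \emph{encircles no obstacle} if the positions of its agents have lifts to $X$ such that neighbors are at distance less than $\pi\rho$. For links shorter than $2\rho$, (G3) shows that this holds if every cycle of the graph becomes a contractible curve when neighbors are joined by shortest paths in $D$.

\begin{prop}\label{prop:obstacles}
Let $D\subset\R^n$ have reach at least $\rho$ and let $R<2\rho$. Assume (P) and (ICH), and use (H). Suppose that either (a) $n=2$ and the network initially encircles no obstacle, or (b) the graph is a tree. Then connectivity is maintained provided that, for all $i$ and $t$,
\[
|v_i(t)|\le\frac{r(\tilde R)\tilde R}{\kappa N},\qquad \kappa:=\exp\Big(\frac{2P(R)}{r(0)(4\rho^2-R^2)}\Big).
\]
\end{prop}

\begin{proof}
We show that, as long as $V\le P(R)$,
\begin{equation}\label{tension}
\max_e r(\ell_e)\ell_e\le\kappa\sum_i|f_i|.
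\end{equation}
This suffices. Indeed, if $|\E|P(\tilde R)<V\le P(R)$, then some link exceeds $\tilde R$, and \eqref{Vdot} gives $\dot V\le0$. Note that $V\le P(R)$ implies $\ell_e\le R$ and $\sum_e\ell_e^2\le2P(R)/r(0)$, whence
\begin{equation}\label{product}
\prod_e(1-\ell_e^2/4)^{-1}\le\exp\Big(\sum_e\frac{\ell_e^2}{4-R^2}\Big)\le\kappa.
\end{equation}

\head{Case (a).} Lift the trajectories to $X$. By Fact I and continuity, the lifted distance $L_e$ between the endpoints of each link stays below $\pi$. At a given time, let $o$ be an endpoint of a longest link. Put $A(0):=0$. For $s>0$, let $A(s)$ be the product of $L_e/\sin L_e$ over the links which have an endpoint with $h<s$. By Fact I and \eqref{product}, $A\le\kappa$.

If a link joins $x$ and $y$ with $h(x)<h(y)$, then $A(h(y))\ge A(h(x))L_e/\sin L_e$. With $A_x=A(h(x))$, the right hand side of \eqref{pair} is therefore nonnegative for every link. For the chosen longest link it is at least $L_e\ge\ell_e$. The vectors $\xi_i:=-A(h(x_i))\omega(x_i)$ also satisfy $\langle g_i,\xi_i\rangle\ge0$. Hence $\sum_i\langle f_i,\xi_i\rangle\ge\max_er(\ell_e)\ell_e$, which proves \eqref{tension}.

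\head{Case (b).} Choose a root. Let $e$ join agent $i$ to its parent, with $\ell_e>0$, and let $u$ be the unit vector towards the parent. By \eqref{reach}, there is a unit vector $\xi$ with $\langle g_i,\xi\rangle\ge0$ and $\langle u,\xi\rangle\ge(1-\ell_e^2/4)^{1/2}$, namely $u$ or its normalized tangential part. Taking the inner product of $f_i$ with $\xi$ gives
\[
(1-\ell_e^2/4)^{1/2}r(\ell_e)\ell_e\le|f_i|+\sum_{e'}r(\ell_{e'})\ell_{e'},
\]
where $e'$ runs over the links to the children of $i$. This is also true if $\ell_e=0$. Induction from the leaves and \eqref{product} yield \eqref{tension}.
\end{proof}

\section{Connectivity Analysis Around a Spherical Obstacle}

We now take $n\ge3$ and the simply connected domain
\begin{equation}\label{shell}
D:=\{x\in\R^n:1-\varepsilon\le|x|\le3\},
\end{equation}
where $\varepsilon\in(0,1)$ is the width of the layer for (S), and $\varepsilon=0$ for (H). In both cases the obstacle starts to act on the unit sphere. We say that $r$ has \emph{growth exponent} $\Lambda\ge0$ if $r(s)s^{-\Lambda}$ is nonincreasing on $(0,2]$. Every $r$ with Property (P) has such an exponent.

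\begin{thm}\label{thm:space}
For $R,\eta\in(0,1)$ and $\Lambda\ge0$ there exists $c>0$ with the following property. Consider \eqref{system} in the domain \eqref{shell}, with (S) or (H), where $r$ satisfies (P) and has growth exponent $\Lambda$. Let $M\ge M_0$ be an integer and define $\tilde R$ by
\[
MP(\tilde R)=\eta P(R).
\]
Then there exist
\begin{itemize}
\item[(i)] a connected graph with at most $M$ agents and at most $M$ links,
\item[(ii)] an initial state which satisfies (ICH) and is an equilibrium for $v=0$,
\item[(iii)] continuous inputs with $|v_i(t)|\le P(R)e^{-cM\tilde R}\le P(R)e^{-cR\sqrt{\eta M}}$,
\end{itemize}
such that the solution reaches, without leaving $D$, a state with a link longer than $R$. For (H), the threshold $M_0$ depends only on $R,\eta,\Lambda$. For (S), it also depends on $r$ and $G$.
\end{thm}

The idea is as follows. A cycle stretched along a great circle behaves like an elastic bar. From such bars we assemble a gear with ratio $2$, and we connect $k$ gears in series, with $k$ of order $M\tilde R$. An exponentially small force at the fast end then balances a small constant load at the slow end. The slow end drives a winch, which tightens many weak strands two at a time. Their combined tension passes through a single link.

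\begin{proof}
We work in a three dimensional subspace. After dividing $r$, $G$ and $v$ by $P(R)$ and rescaling time, we may assume that $P(R)=1$. The letters $c,C$ denote positive constants which depend only on $R,\eta,\Lambda$.

Write $x_i=(1-z_i)y_i$ with $y_i\in S^2$ and depth $z_i\in[0,\varepsilon]$. For $e=\{i,j\}$, let $\alpha_e$ be the angle between $y_i$ and $y_j$. Define
\[
T(\alpha):=r\big(2\sin(|\alpha|/2)\big)\sin\alpha,\qquad|\alpha|\le\pi/3,
\]
and extend $T$ to $\R$ by keeping $T(\alpha)/\alpha$ constant for $|\alpha|\ge\pi/3$. Set
\[
m:=8\lceil2/\tilde R\rceil,\qquad k:=\lfloor M/(208m)\rfloor .
\]

\head{Fact III.} For $0<\alpha\le\alpha'$ we have $T(\alpha)\le C\alpha$ and
\begin{equation}\label{growth}
(\alpha'/\alpha)^{1/2}\le T(\alpha')/T(\alpha)\le(\alpha'/\alpha)^{\Lambda+1}.
\end{equation}
For $0<\alpha\le\pi/3$, the Lipschitz constant of $T$ on $[-\alpha,\alpha]$ is at most $CT(\alpha)/\alpha$. Moreover, $M\tilde R\ge R\sqrt{\eta M}$, and both $m$ and $M/m$ tend to infinity with $M$, uniformly in $r$. For large $M$,
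\begin{equation}\label{capacity}
k\ge cM\tilde R,\qquad kT(2\pi/m)\ge c .
\end{equation}

\medskip
Given weights $w_e$, let each link pull each of its endpoints $y_i$ along the sphere towards the other one, with a force of magnitude $w_eT(\alpha_e)$. We call the resultant at $y_i$ the \emph{model force}. If all $\alpha_e\le\pi/3$ and
\begin{equation}\label{weights}
w_e=(1-z_i)(1-z_j)\frac{r(|x_i-x_j|)}{r(|y_i-y_j|)},
\end{equation}
then the model force equals $1-z_i$ times the tangential part of $F_i$. In Steps 1--3 the weights are arbitrary numbers in $[1-\gamma,1+\gamma]$, where $\gamma\le1/25$ is a small constant. Step 4 enforces \eqref{weights}. The parameters introduced below are chosen in the order $\sigma$, $\tau_*$, $\gamma$, $(\varepsilon_1,\varepsilon_2)$, $K$, $M_0$.

\head{Step 1: Strands and bars.} A \emph{strand} $S$ is a path of $n_S\ge2$ links whose inner agents have no other neighbors. Given a great circle arc of signed length $L\in\R$, possibly winding many times, define the tension $t_S(L)$ by
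\[
\sum_{e\in S}T^{-1}\big(t_S(L)/w_e\big)=L .
\]
Place the agents along the arc, with the terms of this sum as successive signed angles. Then the model force vanishes at all inner agents. The function $t_S$ is odd, strictly increasing, and jointly continuous in $L$ and the weights. For $L\ge0$, some angle is at least $L/n_S$ and some angle is at most $L/n_S$. Together with \eqref{growth}, this gives for all $L$
\begin{equation}\label{strand}
|t_S(L)-T(L/n_S)|\le\gamma|T(L/n_S)|,\qquad \alpha_e\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\frac{|L|}{n_S}\le\frac{6|L|}{5n_S}.
\end{equation}

A \emph{bar} of nominal length $d^*\in\{\pi/4,\pi/2,3\pi/4\}$ and multiplicity $\mu$ joins two agents by $\mu$ short strands with $md^*/2\pi$ links and $\mu$ long strands with $m-md^*/2\pi$ links. When the two agents are at angular distance $d\in(0,\pi)$, we place these strands on the short and long arcs of the great circle through them. The bar then pulls its ends towards each other with the signed force
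\[
Y(d):=\sum_{S\text{ short}}t_S(d)-\sum_{S\text{ long}}t_S(2\pi-d),
\]
which is strictly increasing in $d$. Let $\sigma\le\pi/16$ be the absolute constant chosen in Step 2. By \eqref{growth} and \eqref{strand},
\begin{align*}
Y(d^*+\sigma)&\ge\mu T(2\pi/m)\big[(1-\gamma)(1+\sigma/d^*)^{1/2}-(1+\gamma)\big],\\
Y(d^*-\sigma)&\le\mu T(2\pi/m)\big[(1+\gamma)(1-\sigma/d^*)^{1/2}-(1-\gamma)\big].
\end{align*}
Hence there is an absolute constant $c_0>0$ such that, for small $\gamma$,
\begin{equation}\label{bar}
\pm Y(d^*\pm\sigma)\ge c_0\mu T(2\pi/m).
\end{equation}
For $|d-d^*|\le\sigma$, all link angles in the bar are at most $3\pi/m$ by \eqref{strand}.

\head{Step 2: The gear train.} Put
\[
\ee(\phi):=(\cos\phi,\sin\phi,0),\qquad\uu(\phi):=(\cos\phi,\sin\phi,1)/\sqrt2 .
\]
Starting from the joints $a=\ee(0)$ and $p=\ee(\theta)$, add eight joints and thirteen bars in the following order.
\[
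\begin{array}{c|c|c}
\text{joint}&\text{nominal position}&\text{bars to earlier joints (nominal length)}\\\hline
a'&\ee(\pi/2)&a\ (\pi/2)\\
p'&\ee(\theta+\pi/2)&p\ (\pi/2)\\
J_1&\uu(0)&a\ (\pi/4),\quad a'\ (\pi/2)\\
J_2&\uu(\pi)&a\ (3\pi/4),\quad a'\ (\pi/2)\\
J_3&(J_1\times p)/|J_1\times p|&J_1\ (\pi/2),\quad p\ (\pi/2)\\
J_4&(J_2\times p')/|J_2\times p'|&J_2\ (\pi/2),\quad p'\ (\pi/2)\\
J_5&\uu(2\theta+\pi)&J_3\ (\pi/2),\quad J_4\ (\pi/2)\\
q&\ee(2\theta+\pi/2)&J_5\ (\pi/2)
\end{array}
\]
These positions realize the nominal lengths for every $\theta$. For the bars from $J_5$ to $J_3$ and $J_4$, this follows from
\[
J_5=J_1-\sqrt2\cos\theta\,p=J_2-\sqrt2\sin\theta\,p' .
\]
We keep $a$ fixed, keep $a',p,p',q$ on the equator, and let $J_1,\dots,J_5$ move on $S^2$. Each new joint is then determined nondegenerately by its bar lengths, for every $\theta$. For $a'$, $p'$ and $q$, the relevant distance has nonzero derivative along the equator. Each $J_l$ forms a linearly independent triple with its two earlier joints. In the case of $J_5$, this is because $J_3^\perp$ and $J_4^\perp$ meet the equatorial plane in the distinct lines $\R p$ and $\R p'$, so that $J_3$ and $J_4$ are not parallel.

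By the implicit function theorem and compactness of the circle, there are absolute constants $\sigma\in(0,\pi/16]$ and $C_0$ with the following property. For $d\in\R^{13}$ within $\sigma$ of the nominal lengths in each component, the joints are smooth functions of $(\theta,d)$, and $(\theta,d)$ are local coordinates on their $14$-dimensional configuration space. Moreover, $q=\ee(\Phi(\theta,d))$, where
\begin{equation}\label{ratio}
\partial_\theta\Phi\ge3/2,\qquad|\partial_{d_l}\Phi|\le C_0,\quad l=1,\dots,13 .
\end{equation}

A \emph{gear} consists of this linkage and its mirror image in the equatorial plane. The two copies share exactly the agents $a,a',p,p',q$, and mirror links receive equal weights. By symmetry, the model forces on the shared agents are tangent to the equator.

We take gears $j=0,\dots,k-1$ with a common agent $a$. In gear $j$, the roles of $p$ and $q$ are played by agents $q_j$ and $q_{j+1}$, and all bars have multiplicity $\mu_j:=\lceil(2/3)^jk\rceil$. No other agents are shared. The train has $26m\sum_j\mu_j\le104mk\le M/2$ links.

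By \eqref{capacity}, we can fix a constant $\tau_*\in(0,1/4]$ with $C_0\tau_*\le c_0kT(2\pi/m)$. Given length vectors $d^0,\dots,d^{k-1}$, an angle $\theta_0$ and a load $|\tau_0|\le\tau_*$, define
\[
\theta_{j+1}:=\Phi(\theta_j,d^j),\qquad\tau_{j+1}:=\tau_j/\partial_\theta\Phi(\theta_j,d^j).
\]
Then $|\tau_j|\le(2/3)^j\tau_*$. Let $Y_{jl}$ be the force function of bar $l$ in gear $j$. By \eqref{bar} and \eqref{ratio}, there is a unique $\hat d^j_l$ within $\sigma$ of the nominal length such that
\begin{equation}\label{dhat}
2Y_{jl}(\hat d^j_l)=\tau_{j+1}\,\partial_{d_l}\Phi(\theta_j,d^j),
\end{equation}
and it depends continuously on the data.

Suppose that $\hat d=d$. The differential of the elastic energy of gear $j$, restricted to symmetric configurations, is then
\[
\sum_l2Y_{jl}(d_l^j)\,\mathrm dd_l=\tau_{j+1}\big(\mathrm d\Phi-\partial_\theta\Phi\,\mathrm d\theta\big)=\tau_{j+1}\,\mathrm d\Phi-\tau_j\,\mathrm d\theta .
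\]
Since $\theta$ and $\Phi$ are the longitudes of $q_j$ and $q_{j+1}$, the gear exerts the eastward force $\tau_j$ on $q_j$ and $-\tau_{j+1}$ on $q_{j+1}$. It exerts no force on its other agents, except $a$. Consequently, the whole train exerts $\tau_0$ on $q_0$, $-\tau_k$ on $q_k$, and no force on any other agent except $a$.

\head{Step 3: The winch.} Define $\beta_*\in(0,\pi/3)$ by $2\sin(\beta_*/2)=(1+R)/2$. Since $r(R)\ge2/R^2$, we have $c\le T(\beta_*)\le C$. For a large even integer $K$, define $\alpha_*$ and $m'$ by
\[
KT(\alpha_*)=T(\beta_*),\qquad m':=\lceil m\pi/\alpha_*\rceil .
\]
Fact III gives $c/K\le\alpha_*\le\beta_*K^{-1/(\Lambda+1)}$. Thus $m\le m'\le CKm$, and
\begin{equation}\label{soft}
K|T(L/m')-T(L'/m')|\le C|L-L'|/m\qquad\text{for }|L|,|L'|\le2m\pi .
\end{equation}
Add an agent $b$, the link $\{a,b\}$, $K$ \emph{return strands} from $b$ to $q_0$, and $K$ \emph{winding strands} from $a$ to $q_0$. Each of these strands has $m'$ links. The winding strands are grouped in mirror pairs with equal weights. We have added $2Km'+1$ links, which is at most $M/2$ for large $M$. This completes the graph. It is connected and contains a cycle, so (i) holds.

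Let $q_0$ be at $\ee(\theta)$ with $0\le\theta\le m\pi$. Place $b$ at $\ee(\beta)$ and the return strands along the equator, with signed length $\theta-\beta$, where $\beta\in[0,\pi/3]$ solves
\begin{equation}\label{beta}
w_{ab}T(\beta)=\sum_{S\text{ return}}t_S(\theta-\beta).
\end{equation}
The difference of the two sides increases strictly with $\beta$ and is nonpositive at $0$. At $\pi/3$ it is at least $(1-\gamma)T(\pi/3)-(1+\gamma)T(\beta_*)$, which is positive for small $\gamma$. So $\beta$ is well defined and continuous, and the model force on $b$ vanishes. For $\theta=0$ we have $\beta=0$. For $\theta=m\pi$ we have $|\theta-\beta-m'\alpha_*|\le\pi$, so \eqref{growth}, \eqref{strand} and \eqref{soft} yield
\begin{equation}\label{final}
|\beta-\beta_*|\le C(\gamma+1/m).
\end{equation}

A winding strand on the equator has a signed length $L\equiv\theta\pmod{2\pi}$, which changes at the same rate as $\theta$. When $\theta\in\pi\mathbb Z$, both its ends lie on the first coordinate axis. We may then \emph{flip} a pair, by rotating its two strands about this axis through angles $\chi$ and $-\chi$, where $\chi$ goes from $0$ to $\pi$. This replaces $L$ by $-L$. During the flip the inner agents remain balanced, and the pair exerts the eastward force $-2t_S(L)\cos\chi$ on $q_0$.

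Start with $\theta=0$ and all $L=0$. Suppose that $\theta=l\pi$ and all $L=-l\pi$, where $0\le l<m$. For each pair in turn, do the following:
\begin{center}
flip the pair,\quad increase $\theta$ by $\pi$,\quad flip the pair,\quad decrease $\theta$ by $\pi$.
\end{center}
This changes the length of that pair to $-(l+2)\pi$ and restores the other pairs. When all pairs have been treated, increase $\theta$ by $\pi$. Now $\theta=(l+1)\pi$ and all $L=-(l+1)\pi$. Repeating this, we reach $\theta=m\pi$. We parametrize the whole schedule, which does not depend on the weights, by $s\in[0,1]$.

Let $-\tau_0$ be the eastward force that the winch exerts on $q_0$. It is continuous in $s$ and the weights. Throughout the schedule $|L|\le(m+1)\pi$. All winding strands outside the pair being treated satisfy $|L+\theta|\le2\pi$, hence $|L+(\theta-\beta)|\le3\pi$. Match each of them with a return strand. By \eqref{strand} and \eqref{soft}, the two forces cancel up to $C(\gamma+1/m)/K$. Each of the four unmatched strands contributes at most $C/K$. Therefore
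\begin{equation}\label{load}
|\tau_0|\le C(\gamma+1/m+1/K)\le\tau_*
\end{equation}
for small $\gamma$ and large $K$ and $M$. Finally, all links of the graph other than $\{a,b\}$ have angle at most $\bar\alpha:=\max\{3\alpha_*,3\pi/m\}$. This number is arbitrarily small for large $K$ and $M$, so all angles are at most $\pi/3$.

\head{Step 4: A connected set of approximate equilibria.} For (H), put $\varepsilon_1=\varepsilon_2=0$. For (S), choose $0<\varepsilon_2<\min\{\varepsilon,(1-R)/8\}$ so small that the right hand side of \eqref{weights} lies in $[1-\gamma,1+\gamma]$ whenever $z_i,z_j\in[0,\varepsilon_2]$. This is possible because $r$ is positive and uniformly continuous on $[0,2]$. Then choose $\varepsilon_1\in(0,\varepsilon_2)$ with $4r(2)(\varepsilon_2-\varepsilon_1)\le G(\varepsilon_1)$. Let $I_i:=[0,\varepsilon_1]$ if $i$ is an inner agent of a strand, and $I_i:=[0,\varepsilon_2]$ otherwise.

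Let $Q$ be the compact convex set of mirror symmetric data $(w,d,z)$ with $|w_e-1|\le\gamma$, bar lengths within $\sigma$ of their nominal values, and $z_i\in I_i$. For $s\in[0,1]$ and $(w,d,z)\in Q$, Step 3 gives the positions in the winch, the angle $\theta_0=\theta$ and the load $\tau_0$. Step 2 then gives the positions in the gear train. We obtain a symmetric configuration $x_i=(1-z_i)y_i$ which depends continuously on $(s,w,d,z)$.

Define $\Psi(s,w,d,z):=(\hat w,\hat d,\hat z)$ as follows. The weights $\hat w$ are given by the right hand side of \eqref{weights}, and $\hat d$ by \eqref{dhat}. For (S), $\hat z_i$ is the point of $I_i$ nearest to $z_i-\langle f_i,y_i\rangle$, and for (H), $\hat z_i:=0$. By \eqref{load}, $\Psi$ is a continuous map from $[0,1]\times Q$ to $Q$. Browder's theorem \cite{Br60} states that for any such map, the set $\{(s,\zeta):\Psi(s,\zeta)=\zeta\}$ has a connected subset $Z$ which meets both $s=0$ and $s=1$.

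At a point of $Z$ we have $\hat d=d$, so the model force vanishes except at $q_k$ and $a$. At $q_k$ its magnitude is $|\tau_k|$. The same is true at $a$, because both forces are tangent to the equator and the total moment of the model forces about the vertical axis is zero. Since also $\hat w=w$, the tangential part of every $F_i$ has norm at most $2\delta_0$, where $\delta_0:=(2/3)^k\tau_*$.

For (S), we claim that the radial forces
\begin{equation}\label{radial}
\langle f_i,y_i\rangle=G(z_i)+\sum_{j\in\mathcal N_i}r(\ell_{ij})\big[z_i-z_j-(1-z_j)(1-\cos\alpha_{ij})\big]
\end{equation}
vanish on $Z$. As $\hat z=z$, it suffices to check that \eqref{radial} is nonpositive for $z_i=0$, which is clear, and nonnegative when $z_i$ is the right endpoint of $I_i$. For an inner agent with $z_i=\varepsilon_1$, it is at least $G(\varepsilon_1)/2-r(2)\bar\alpha^2$, which is positive for small $\bar\alpha$. Consider any other agent, with $z_i=\varepsilon_2$. Each strand link contributes at least $r(0)(\varepsilon_2-\varepsilon_1)/2$ once $\bar\alpha^2\le\varepsilon_2-\varepsilon_1$. The only other link is $\{a,b\}$, which contributes at least $-r(2)$. Since $a$ and $b$ each have at least $K$ strand links, the claim holds for large $K$ and $M$.

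\head{Step 5: The initial state and the inputs.} Let $x^0$ and $x^1$ be the configurations of points of $Z$ with $s=0$ and $s=1$. At $s=0$ we have $\tau_0=0$, hence $\tau_k=0$, and $x^0$ is an equilibrium. For (H) we use here that $\langle F_i,x_i\rangle\le0$ on $(S^2)^N$, so that $g_i$ cancels exactly the radial part of $F_i$. All link angles of $x^0$ are at most $3\pi/m\le0.6\tilde R$. This proves (ii) for (H). For (S), (ii) follows for large $M$ from the next fact.

\head{Fact IV.} For (S), with $r$, $G$ and $K$ fixed and $M\to\infty$, the state $x^0$ satisfies $\max_iz_i\to0$, $\sum_iB(x^0_i)\to0$ and $m\max_{\{i,j\}\in\E}|z_i-z_j|\to0$.

\medskip
By \eqref{final}, for small $\gamma$ and large $M$,
\[
|x^1_a-x^1_b|\ge\tfrac12(1+R)-C(\gamma+1/m)-2\varepsilon_2>R .
\]
For (S), let $\mathcal O$ be the open set of configurations in the interior of $D^N$ where $|f_i|<3\delta_0$ for all $i$. For (H), define $\mathcal O$ in the same way inside $(S^2)^N$, with $f_i$ the tangential part of $F_i$. The configurations of $Z$ form a connected subset of $\mathcal O$. Hence a smooth path in $\mathcal O$ joins $x^0$ to $x^1$.

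Traverse this path so slowly that $|\dot x_i|\le\delta_0$, and set $v_i:=\dot x_i-f_i$. The path then solves \eqref{system}. In case (H) this uses that $v_i$ is tangential and so does not alter $g_i$. By \eqref{capacity},
\[
|v_i|\le4\delta_0\le(2/3)^k\le e^{-cM\tilde R},
\]
which together with Fact III proves (iii). For (H), every parameter was chosen in terms of $R,\eta,\Lambda$ alone.
\end{proof}

For a given domain, range and controller, let $\delta^*(N)$ be the supremum of the input bounds under which the agents remain in $D$ and connectivity is maintained, for all graphs with at most $N$ agents and all initial states which satisfy (ICH) for some $\tilde R$.

\begin{corollary}
Fix $r$ with Property (P) and a boundary term (S) or (H).
\begin{itemize}
\item[(a)] For a planar domain, range and boundary term as in Proposition \ref{prop:plane} and Remark \ref{rem:sharp}, $\delta^*(N)$ has exact order $1/N$.
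\item[(b)] For the domain \eqref{shell} with $n\ge3$ and $R<1$, there is $c>0$ such that $\delta^*(N)\le e^{-c\sqrt N}$ for all large $N$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines the two cited statements. For (b), apply Theorem \ref{thm:space} with $M=N$ and $\eta=1/2$.
\end{proof}

\begin{rem}
For (H), the function $r$ may depend on $M$, as long as $\Lambda$ is fixed. Consider the two laws of \cite{BD15}, with $MP(\tilde R)=\eta P(R)$. The linear law $r\equiv1$ has $\Lambda=0$ and $\tilde R\asymp M^{-1/2}$, so inputs of size $e^{-c\sqrt M}$ break a link. The nonlinear law $r(s)=\min\{\max\{1,s/\tilde R\},R/\tilde R\}$ has $\Lambda=1$ and $\tilde R\asymp M^{-1/3}$, so inputs of size $e^{-cM^{2/3}}$ do. The longer initial links that it permits make room for more gears.
\end{rem}

\begin{rem}
Theorem \ref{thm:space} is a worst case statement on an unbounded time horizon. By \eqref{Vdot}, a link cannot break before time $2(P(R)-V(x(0)))/(N\delta^2)$. The graphs are specially built and have unbounded degree. The broken link is not a bridge, so what fails is connectivity in the link preserving sense of Section 2.
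\end{rem}

\section{Conclusions}

The polynomial robustness of potential based connectivity control extends from convex domains to smooth simply connected planar domains, for a range below twice the reach and a thin, strong repulsion layer. It does not extend to simply connected domains in space, where one spherical obstacle can make the admissible input bound as small as $e^{-c\sqrt N}$. For the projected law and a fixed potential, controlling only the links of a spanning tree restores a polynomial bound.

Three questions remain open: the exact exponent in Theorem \ref{thm:space}, its validity for obstacles without spherical symmetry, and the robustness of planar networks which encircle an obstacle.

\section{Appendix}

\noindent\textbf{Proof of Fact I.} Let $\Gamma:[0,L]\to X$ be the geodesic from $x$ to $y$. By (G2), the angle between $\Gamma'(s)$ and $\Gamma'(s')$ is at most $|s-s'|$. Hence
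\[
\ell\ge\langle y-x,\Gamma'(L/2)\rangle\ge\int_0^L\cos(s-L/2)\,ds=2\sin(L/2).
\]
If $\ell<2$, this gives $L<\pi$. Then $L/2\le\tan(L/2)$ implies $L/\sin L\le\cos^{-2}(L/2)\le(1-\ell^2/4)^{-1}$.

\head{Proof of Fact II.} We may assume that $x\ne o$ and $L>0$. With $\Gamma$ as above, let $\psi(s)\in[0,\pi]$ be the angle between $\Gamma'(s)$ and $\omega(\Gamma(s))$. If $\psi(0)=\pi$, then
\[
\langle\omega(x),y-x\rangle=-\int_0^L\langle\Gamma'(0),\Gamma'(s)\rangle\,ds\le-\int_0^L\cos s\,ds=-\sin L .
\]
Now let $\psi(0)<\pi$. By uniqueness of geodesics, $\Gamma$ avoids $o$. The function $h\circ\Gamma$ is convex with derivative $\cos\psi$, so $\psi$ is nonincreasing.

Fix $s>0$ with $\psi(s)>0$. The geodesic triangle with vertices $o$, $x$, $\Gamma(s)$ has the positive angles $\pi-\psi(0)$ at $x$ and $\psi(s)$ at $\Gamma(s)$. After removing the common initial part of the two sides from $o$, it is a simple closed curve, which bounds a disc in $X$. By (G2), the acceleration of each side points out of this disc wherever it is nonzero. As in \cite{Bi05}, the Gauss--Bonnet formula shows that the three interior angles and the total curvatures of the three sides add up to $\pi$. In particular,
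\[
\psi(s)\le\psi(0)-\int_0^s|\Gamma''|\le\angle\big(\Gamma'(s),\omega(x)\big).
\]
The inequality between the outer terms also holds when $\psi(s)=0$. Taking cosines and integrating gives $h(y)-h(x)\ge\langle\omega(x),y-x\rangle$.

\head{Proof of Fact III.} The growth condition gives $1=P(R)\ge r(R)R^2/(\Lambda+2)$ and $r(2)\le(2/R)^\Lambda r(R)$. So $r(2)\le C$ and $T(\alpha)\le C\alpha$. On $(0,\pi/3]$ we have $\frac12\le\alpha\cot\alpha\le1$, and therefore $\frac12\le\alpha T'(\alpha)/T(\alpha)\le\Lambda+1$ almost everywhere. Beyond $\pi/3$ this quotient equals $1$. This proves \eqref{growth}. For almost every $s\in(0,\alpha]$, with $\alpha\le\pi/3$, it also gives
\[
T'(s)\le(\Lambda+1)\,r\big(2\sin(\alpha/2)\big)\le2(\Lambda+1)T(\alpha)/\alpha .
\]
For $0<\lambda\le1$, a change of variables gives $\lambda^{\Lambda+2}\le P(\lambda R)\le\lambda^2$. Hence
\[
R(\eta/M)^{1/2}\le\tilde R\le R(\eta/M)^{1/(\Lambda+2)} .
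\]
Since $16/\tilde R\le m\le24/\tilde R$, both $m$ and $M/m$ tend to infinity, and $k\ge cM\tilde R$ for large $M$. Finally, $2\sin(\pi/m)$ and $\sin(2\pi/m)$ are at least $4/m\ge\tilde R/6$. Thus $kT(2\pi/m)\ge cMr(\tilde R)\tilde R^2\ge cMP(\tilde R)=c\eta$.

\head{Proof of Fact IV.} In this proof, implied constants may depend on $r$, $G$ and $K$. At $x^0$, all the radial forces \eqref{radial} vanish, and $1-\cos\alpha_e\le\zeta:=9\pi^2/(2m^2)$ for every link. Let $\mathcal I$ consist of $b$ and the inner agents of all strands, and put $z^*:=\max_{i\in\mathcal I}z_i$.

An agent outside $\mathcal I$ has all its neighbors in $\mathcal I$. Since $G\ge0$, \eqref{radial} shows that its depth is at most $z^*+\zeta$. An agent of $\mathcal I$ with depth $z^*$ has at most $K+1$ neighbors, so \eqref{radial} gives $G(z^*)\le2(K+1)r(2)\zeta$. Consequently $G(z_i)=O(m^{-2})$ on $\mathcal I$, and $\max_iz_i\to0$.

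Summing \eqref{radial} over all agents gives $\sum_iG(z_i)\le2Mr(2)\zeta$. This is bounded, because $M/m^2\le M\tilde R^2\le2/r(0)$. Hence $\sum_iB(x_i^0)\le\sum_iz_iG(z_i)\to0$.

Orient a strand, and put $\varphi_e:=r(\ell_e)(z_j-z_i)$ for its links $e=(i,j)$. By \eqref{radial}, the values of $\varphi$ on consecutive links differ by at most $C_1m^{-2}$, with $C_1>0$ independent of $M$. Fix $\lambda\in(0,1/8)$ and suppose that $|\varphi_e|>2C_1\lambda/m$ for some $e$. Every strand has at least $m/8$ links, so $e$ lies in a block of $\lceil\lambda m\rceil$ consecutive links. On this block, $\varphi$ has constant sign and modulus at least $C_1\lambda/m$. The depth then changes by at least $C_1\lambda^2/r(2)$ along the block, which is impossible for large $M$. As $\lambda$ is arbitrary, $|z_i-z_j|=o(1/m)$ uniformly over all strand links. The same estimate for $\{a,b\}$ follows from \eqref{radial} at $b$.

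\end{document}
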